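# Extracting an Outcome Regression From Any Two-Arm Trial Design for Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome weighted learning estimates a treatment rule without modeling the outcome, and balanced or adaptive designs promise added precision without such a model. We show that an outcome regression is implicit in any such precision. We consider two-arm trials of $n$ independently sampled patients with bounded outcomes, in which treatment changes the outcome of at most a small fixed fraction of patients. The optimal rule is constant on known strata, each with known probability and expected size above a constant. The design may inspect all covariates in advance, react to outcomes, or be deterministic, and the analysis is arbitrary. Suppose the worst-case regret of the procedure equals the minimax regret of a Gaussian trial with noise standard deviation $s$. From black-box runs of the procedure and $O(n)$ observations, we construct a predictor of the outcome whose expected root mean squared error, averaged over strata, is at most $s+\varepsilon$. The factor in $O(n)$ is not explicit, but it depends only on $\varepsilon$ and the fraction of patients affected. No smoothness or dimension condition is needed. Given this predictor, coin-flip randomization with residual weighted learning nearly matches the original regret. We also bound the minimax regret over all designs for any VC class of rules, and show that some enlargement of the sample is unavoidable.

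**Keywords:** Individualized Treatment Rule; Outcome Weighted Learning; Adaptive Design; Covariate Balance; Minimax Regret; Stein's Method; Boosting

## 1. INTRODUCTION

The choice between two therapies may depend on only a few patient characteristics, while prognosis depends on many in a poorly understood way. Regression methods for individualized treatment rules (ITRs) must model both dependencies (Qian & Murphy 2011). Zhao, Zeng, Rush & Kosorok (2012) introduced outcome weighted learning (OWL) to avoid this. They recast the search for a rule as weighted classification, and argued that the regression step is unnecessary and can be harmful.

Prognostic variation still enters OWL as noise, and there are two ways to remove it. One is to subtract a fitted outcome model from the weights (Zhou et al. 2017; Athey & Wager 2021), which brings regression back. The other is to change the design, through minimization (Pocock & Simon 1975), rerandomization (Morgan & Rubin 2012), matching (Bai et al. 2023), discrepancy minimization (Harshaw et al. 2024) or response-adaptive allocation. Some of these designs are efficient without ever fitting a regression. This leaves open a basic question behind OWL. When the optimal rule is simple and the outcome is hard to predict, can some combination of design and direct learning remove noise that no regression can explain?

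Existing lower bounds do not answer this. The local asymptotic bounds of Hirano & Porter (2009), and the efficiency bounds for broad classes of designs in Armstrong (2022) and Li & Simchi-Levi (2026), involve the true conditional variance. They make no charge for prognostic structure that exists but cannot be learned. Kallus (2018) shows that balancing cannot help when nothing at all is assumed about the outcome. In the structure-agnostic bounds of Jin & Syrgkanis (2025), the nuisance term vanishes when assignment probabilities are known.

The closest results concern estimation from independent observations. Klaassen (1987) showed that locally asymptotically linear estimation requires a consistent estimate of the influence function. Robins & Ritov (1997) showed that classical efficiency theory can fail to hold uniformly for rough regressions. Mou, Wainwright & Bartlett (2022) gave finite-sample lower bounds that contain the error of estimating the outcome function, for unstructured neighborhoods and for classes of large fat-shattering dimension.

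We answer the question in the negative for two-arm trials with bounded outcomes and small treatment effects, up to a constant factor in the number of observations given to the regression. We do so by a reduction that runs opposite to OWL: it turns a procedure for choosing treatments into a regression algorithm. The reduction applies to every design on $n$ sampled patients and holds at each population separately. It preserves the exact constant in the regret and has polynomial computational cost. Lower bounds for prediction, whether statistical or computational, therefore become lower bounds for all designs and analyses. We know of no earlier result of this kind for arbitrary designs.

The proof uses several known ideas. Turning a successful test into an improved predictor is the principle of boosting (Friedman 2001), of the regularity lemma of Trevisan, Tulsiani & Vadhan (2009), and of outcome indistinguishability (Dwork et al. 2021). Necessity of regression oracles has also been studied in reinforcement learning (Rohatgi & Foster 2025). Our difficulty is that a trial involves $n$ patients whose assignments may be arbitrarily dependent, so that replacing patients one at a time loses a power of $n$. We avoid this loss by combining Stein's method (Stein 1986) with a random-restriction estimate of Kashin–Tzafriri type (see Tropp 2009).

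Section 2 describes the setting and the reduction. Section 3 states the results, Section 4 gives an example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Populations, Trials and Strategies

Covariates $X$ take values in a standard Borel space $\mathcal X$. Outcomes take values in a Borel set $\mathcal Y\subset[0,1]$ containing $0$ and $1$, with larger values preferred. Binary outcomes and rescaled rating scales are included. The space $\mathcal X$ is partitioned into known strata $B_1,\dots,B_K$ with known probabilities $p_j>0$.

A *population* is a law $P$ of $(X,Y)$ with these stratum probabilities, where $Y$ is a reference outcome, such as the outcome under usual care. A *trial* on $P$ is a joint law of $(X,Y,R(1),R(-1))$ with $(X,Y)\sim P$. A patient assigned $A\in\{-1,1\}$ reveals only $X$ and $R=R(A)$. Let $\tau(x)=E\{R(1)-R(-1)\mid X=x\}$. An ITR $\mathcal D:\mathcal X\to\{-1,1\}$ has value $\mathcal V(\mathcal D)=E\,R(\mathcal D(X))$. Its regret relative to the optimal rule $\mathcal D^*$ is
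$$\mathcal V(\mathcal D^*)-\mathcal V(\mathcal D)=E\big[|\tau(X)|\,I\{\mathcal D(X)\ne\operatorname{sign}\tau(X)\}\big].$$

For $\delta\in(0,1]$, let $\mathcal T(P,\delta)$ be the set of trials on $P$ such that, for every $j$:

**(T1)** $\Pr\{R(1)=R(-1)=Y\mid X\in B_j\}\ge1-\delta^2$.

**(T2)** $\tau\ge0$ almost everywhere on $B_j$, or $\tau\le0$ almost everywhere on $B_j$.

This class is favorable to direct learning, since the optimal rule depends only on the stratum while $\mu(x)=E(Y\mid X=x)$ is unrestricted. A regret guarantee over any larger class implies one over $\mathcal T(P,\delta)$.

A *strategy* $\mathcal S$ is a design together with an analysis. It receives the covariates of $n$ independent patients and an independent random seed. At each of $n$ steps it selects an untreated patient and an arm, using everything seen so far, and observes that patient's outcome. It then returns a rule $\hat{\mathcal D}$, which need not be constant on strata. We require only measurability. All the designs in Section 1 are covered, with any analysis.

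### 2.2 Residual Weighted Learning

Our benchmark assigns treatments by independent fair coins. Given $f:\mathcal X\to[0,1]$, it recommends on $B_j$ the treatment
$$\operatorname{sign}\sum_{i=1}^n I(X_i\in B_j)\,A_i\{R_i-f(X_i)\}.\tag{2.1}$$
For $f=0$ this minimizes the outcome weighted classification error over stratified rules. For general $f$ it is the residual weighted version of Zhou et al. (2017).

### 2.3 Synthetic Trials Built From a Predictor

Fix a predictor $f:\mathcal X\to[0,1]$ with residual $h=Y-f(X)$, and put $m_j=np_j$. Take $\rho\in(0,\delta^2/2]$, numbers $0\le t_j\le\rho\sqrt{m_j}$, and $\xi\in\{-1,0,1\}^K$. Give each patient independent uniform variables $\omega,\omega'$ on $[0,1]$. For $X\in B_j$, set
$$R(a)=\begin{cases}I\{\omega'<f(X)\}&\text{if }\omega<\rho-a\,\xi_jt_jh/\sqrt{m_j},\\ Y&\text{otherwise.}\end{cases}\tag{2.2}$$
Call this trial $Q_\xi$, and say that the outcome is *replaced* in the first case. Since $E\{R(a)\mid X,Y\}=Y-\rho h+a\xi_jt_jh^2/\sqrt{m_j}$,
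$$\tau(x)=2\xi_jt_j\,E(h^2\mid X=x)/\sqrt{m_j},\qquad x\in B_j.\tag{2.3}$$
No outcome is replaced when $\omega\ge2\rho$, so $Q_\xi\in\mathcal T(P,\delta)$. This trial can be simulated from a sample from $P$, and its treatment effect is proportional to the squared error of $f$.

### 2.4 Extracting a Predictor From a Strategy

The algorithm uses constants $\alpha,\rho,\gamma>0$ and integers $J,k,r_0$, which are chosen in the Appendix. Let $\psi_1,\psi_2,\dots$ enumerate the functions
$$z\mapsto\frac{\cos(\theta^Tz)}{(1+|\theta|_1)^2},\qquad z\mapsto\frac{\sin(\theta^Tz)}{(1+|\theta|_1)^2},\qquad z\in\mathbb R^3,\ \theta\in\mathbb Q^3.$$
These functions and their first and second partial derivatives are bounded by one.

Start from $f_0\equiv1/2$. Each round updates the current predictor $f$ using $(k+3)n$ new observations from $P$: a pool of size $kn$ and three auxiliary samples of size $n$.

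**Step 1 (effect sizes).** On the first auxiliary sample, compute $\hat e_j=m_j^{-1}\sum I(X\in B_j)h^2$. Set $\sigma_j=\max(\alpha,\hat e_j^{1/2})$ and $t_j=u_0\sqrt{1-\rho}/\sigma_j$. Here $u_0\approx0.752$ maximizes $u\Phi(-u)$, and $\Phi$ is the standard normal distribution function.

The remaining steps are carried out for each stratum $j$. Write $m=m_j$ and $b=\sqrt{\rho m}$.

**Step 2 (pool).** Set $\xi_j=0$ and draw the other coordinates of $\xi$ as independent random signs. Arrange the pool in $n$ rows of $k$ patients and generate potential outcomes by (2.2). Define the *hidden* set
$$H=\{l:X_l\in B_j,\ \omega_l<\rho\}.$$
Neither potential outcome of a hidden patient involves $Y_l$. Mark each pool patient independently with probability $1/k$, and let $H_1$ be the marked members of $H$. Let $\mathbf h\in\mathbb R^H$ be the vector of residuals, and let $\mathbf h^0$ be the same vector with the coordinates in $H_1$ set to zero.

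**Step 3 (replicates).** Independently $k^4n$ times, select one patient uniformly from each row and run $\mathcal S$ on these patients with a fresh seed. For each replicate, record:

- the vector $\mathbf a\in\{-1,0,1\}^H$ of assignments of hidden patients, with $0$ for those not selected;
- the sum $S=\{(1-\rho)m\}^{-1/2}\sum A_lh_l$ over the selected patients in $B_j$ who are not hidden;
- the statistic $\hat T=m^{-1}\sum I(X\in B_j)h^2I\{\hat{\mathcal D}(X)=1\}$, computed on the second auxiliary sample.

**Step 4 (directions).** Let $\operatorname{ave}$ denote the average over replicates and put $\hat\Sigma=k\operatorname{ave}(\mathbf a\mathbf a^T)$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $\hat\Sigma$ with eigenvalues above $64$. For each replicate define
$$\hat N=\frac{\mathbf a^T(I-\Pi)\mathbf h^0}{b},\qquad \hat U=\sqrt\rho\,S-\sqrt{1-\rho}\,\frac{\mathbf a^T\Pi\mathbf h^0}{(1-1/k)b}.$$
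For $\psi\in\{\psi_1,\dots,\psi_J\}$, let
$$\mathbf v_\psi=kb\,(I-\Pi)\operatorname{ave}\{\mathbf a\,\psi(\hat N,\hat U,\hat T)\}.\tag{2.4}$$
This vector does not use $Y_l$ for any $l\in H_1$, so it extends to new patients as follows. Choose a pool position $l_0$ uniformly at random. For $x\in B_j$, repeat Steps 2–4 with $X_{l_0}=x$, $\omega_{l_0}=0$ and $l_0$ marked, keeping all other random numbers fixed. Let $g_\psi(x)$ be coordinate $l_0$ of the resulting $\mathbf v_\psi$.

**Step 5 (update).** The candidates on $B_j$ are $f$ and the $2J$ functions $f\pm\gamma g_\psi$, clipped to $[0,1]$. Keep the one with the smallest squared error on the part of the third auxiliary sample that lies in $B_j$.

The output $\hat f$ is drawn uniformly from the iterates $f_0,\dots,f_{r_0-1}$.

## 3. THEORETICAL RESULTS

### 3.1 Notation

Let $c_0=u_0\Phi(-u_0)\approx0.170$. Write $E_j$ for expectation given $X\in B_j$, and define
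$$\kappa_n=2c_0\sum_j\sqrt{p_j/n},\qquad w_j=\frac{\sqrt{p_j}}{\sum_i\sqrt{p_i}},\qquad \|Z\|=\sum_jw_j\{E_jZ^2\}^{1/2}.$$
Thus $\|Y-f\|$ is the root mean squared prediction error averaged over strata. If $f$ is random, the norm is taken over a new patient with $f$ held fixed. We have $\kappa_n\le2c_0\sqrt{K/n}$, with equality for equiprobable strata.

The *noise level* of a strategy at $P$ is
$$s_n(\mathcal S,P,\delta)=\kappa_n^{-1}\sup_{\mathcal T(P,\delta)}E\{\mathcal V(\mathcal D^*)-\mathcal V(\hat{\mathcal D})\}.$$
The normalization comes from a balanced Gaussian trial with $np_j$ patients in stratum $j$ and noise standard deviation $s$, whose minimax regret is $\kappa_ns$ (see Hirano & Porter 2009).

### 3.2 Prediction Is Sufficient

We begin with a standard upper bound.

**Proposition 3.1.** *For every $f:\mathcal X\to[0,1]$ and every trial in $\mathcal T(P,\delta)$, the rule (2.1) under coin-flip randomization has expected regret at most*
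$$\kappa_n\big\{\|R-f\|+C_1(\min_jnp_j)^{-1/2}\big\},$$
*where $C_1$ is an absolute constant. Moreover, $\|R-f\|\le\|Y-f\|+\delta$.*

### 3.3 Prediction Is Necessary Under Every Design

Our main result is the converse, with the same leading constant.

**Theorem 3.2.** *For all $\varepsilon,\delta\in(0,1/2]$ there is an integer $C=C(\varepsilon,\delta)$ with the following property. Let $\min_jnp_j\ge C$ and let $\mathcal S$ be any strategy for $n$ patients. For every population $P$, the algorithm of Section 2.4 uses at most $Cn$ independent observations from $P$ and returns a predictor satisfying*
$$E\|Y-\hat f\|\le s_n(\mathcal S,P,\delta)+\varepsilon.\tag{3.1}$$
*Fitting $\hat f$ takes $O(n^2)$ runs of $\mathcal S$, and evaluating it at a point takes $O(n)$ runs. The remaining work consists of polynomially many random draws, evaluations of the returned rules, elementary operations, and eigendecompositions of matrices of order $O(n)$. All implied constants depend only on $\varepsilon$ and $\delta$.*

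In particular, $C$ does not depend on $K$, the covariate space, the population or the strategy. The algorithm does not need to know $s_n$.

The proof has three parts. First, no design can be strongly imbalanced in many directions over random subsamples of a larger pool, so the eigenvalues removed by $\Pi$ have a small sum. Second, the correlation of $g_\psi$ with the residual nearly equals a Stein discrepancy. This discrepancy measures whether the remaining imbalance among hidden patients behaves as Gaussian noise independent of the strategy's decision. Third, if it does, the strategy faces a Gaussian testing problem whose variance is the prediction error of $f$. Hence each round either improves $f$ or finds that $f$ is already as accurate as the regret of $\mathcal S$ requires.

**Corollary 3.3.** *Under the conditions of Theorem 3.2, with $C$ enlarged if necessary, the following hold for every $P$.*

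*(a) Given $Cn$ historical observations from $P$, a coin-flip trial of $n$ patients analyzed by (2.1) with $f=\hat f$ has noise level at most $s_n(\mathcal S,P,\delta)+\delta+2\varepsilon$.*

*(b) Without historical data, for every $n'\ge Cn/\varepsilon$ there is a coin-flip strategy $\mathcal S'$ for $n'$ patients, built from $\mathcal S$ alone, that fits a predictor, applies (2.1), and satisfies*
$$s_{n'}(\mathcal S',P,\delta)\le s_n(\mathcal S,P,2\delta)+4\varepsilon.$$

*(c) If $s_n(\mathcal S,P,\delta)\le\|Y-\mu\|+\varepsilon$, then $E\|\hat f-\mu\|\le2\sqrt\varepsilon$.*

By part (c), a strategy can approach the efficiency bound only if the entire regression function can be recovered from it. This holds even for $K=1$, when the output may be a single treatment recommendation.

### 3.4 Minimax Regret for General Classes of Rules

Let $\mathcal P$ be any set of laws of $(X,Y)$. Let $\mathcal P_\delta$ consist of the laws of $(X,Y')$ that can be coupled with some member of $\mathcal P$ so that $\Pr(Y'\ne Y)\le\delta^2$. The minimax prediction error from $\nu$ observations is
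$$\mathcal E_\nu(\delta)=\inf_{\hat f}\sup_{\mathcal P_\delta}E\Big[E\{(Y'-\hat f(X))^2\mid\hat f\}^{1/2}\Big],$$
where randomized predictors are allowed.

Let $\mathcal C$ be a countable class of rules, of VC dimension $K\ge1$, that depend on additional tailoring variables $Z$. Consider all laws of $(Z,X,Y,R(1),R(-1))$ whose $(X,Y)$-marginal lies in $\mathcal P$ and for which $\Pr\{R(1)=R(-1)=Y\}\ge1-\delta^2$. Let $\mathcal R_n(\delta)$ be the minimax value over these laws of
$$E\Big\{\sup_{\mathcal D\in\mathcal C}\mathcal V(\mathcal D)-\mathcal V(\hat{\mathcal D})\Big\}.$$
The infimum is over all strategies that see the covariates $(Z,X)$ and return a rule depending on $Z$.

**Theorem 3.4.** *Let $\varepsilon,\delta\in(0,1/2]$, $C=C(\varepsilon,\delta/2)$ and $n\ge CK$. For every $\mathcal P$,*
$$2c_0\{\mathcal E_{Cn}(\delta/2)-\varepsilon\}\ \le\ \sqrt{n/K}\;\mathcal R_n(\delta)\ \le\ C_2\,\mathcal E_{\lfloor n/2\rfloor}(\delta),$$
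*where $C_2$ is an absolute constant. Coin-flip randomization achieves the upper bound.*

The rate $\sqrt{K/n}$ is known for independent assignments (Kitagawa & Tetenov 2018). Theorem 3.4 shows that its multiplier, over all designs and for any outcome model, is governed by the attainable prediction error.

### 3.5 Additional Observations Cannot Be Avoided

**Proposition 3.5.** *Let $K=1$ and $M\ge n\ge2$. Let $X$ be uniform on $\{1,\dots,M\}$ and $Y=y(X)$, with $y\in\{0,1\}^M$ unknown. There is a coin-flip strategy with noise level at most $34\delta\sqrt{M/n}$ for every $y$. However, every predictor based on at most $M/2$ observations has $E\|Y-\hat f\|\ge1/4$ for some $y$.*

For $\delta\le1/340$ and $\varepsilon\le0.1$, take $M=\lfloor n/(340\delta)^2\rfloor$. The proposition then shows that any reduction satisfying (3.1) needs $C$ to be at least a constant multiple of $\delta^{-2}$. A direct method can therefore succeed with fewer observations than regression needs. Theorem 3.2 bounds this advantage independently of $n$ and of the dimension.

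## 4. AN EXAMPLE

Let $K=1$ and let $X$ be uniform on $\{0,1\}^d$. Let $Y$ be the parity of an unknown subset of the coordinates, flipped with probability $\eta_0\in(0,1/2)$. Ignoring the covariates, with $f\equiv1/2$, gives noise level at most $1/2+o(1)$.

Suppose first that $d\ge2Cn$. A new covariate vector lies outside the span, modulo two, of $Cn$ observed vectors with probability at least $1-2^{-Cn}$. For a uniformly random subset, its outcome is then a fair coin given the data. By Theorem 3.2, every strategy has noise level at least $1/2-\varepsilon-2^{-Cn}$ for some subset. No design improves materially on ignoring the covariates.

Suppose next that $n/d\to\infty$. Least squares over the $2^d$ subsets, applied to the first $\lceil\sqrt{nd}\rceil$ patients and followed by (2.1), has noise level at most $\sqrt{\eta_0(1-\eta_0)}+\delta+o(1)$. This search takes exponential time.

Finally, let $n$ be polynomial in $d$. A polynomial-time strategy with noise level bounded below $1/2$ by a fixed margin, for all subsets, would give a predictor of noisy parities with a constant advantage. That predictor would have polynomial cost in the sense of Theorem 3.2, and it is conjectured that none exists (Blum et al. 1993). Under this conjecture, the gain available from the covariates is out of reach of every computationally feasible design and analysis.

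## 5. DISCUSSION

Direct learning remains valid when an outcome model is wrong, and Proposition 3.1 reflects this by holding for every $f$. What it cannot provide, under any design in our setting, is precision beyond the reach of outcome prediction from $O(n)$ observations.

This bears on the sample size formulas sought by Zhao et al. (2012). With equiprobable strata, a worst-case regret of $r$ at noise level $s$ corresponds to
$$n=4c_0^2Ks^2/r^2\approx0.116\,Ks^2/r^2.$$
Up to the small terms in Proposition 3.1 and Theorem 3.2, one may take $s$ to be the error of an available prognostic model. No design justifies a value below the error attainable from $Cn$ observations.

The result has limitations. The constant $C$ comes from a compactness argument and may be very large, so the algorithm is a tool for lower bounds and is not proposed for data analysis. Proposition 3.5 leaves the correct order of $C$ open. We have also not treated designs that screen more than $n$ patients, trials with three or more arms, or multistage regimes. In those settings adaptation may help for reasons unrelated to prognostic noise, and a different benchmark would be needed.

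## APPENDIX A. PROOFS

We first prove four lemmas about one round and one stratum $j$. Condition on $f$ and $t_1,\dots,t_K$, and assume that $k\ge2$ and $t_i\le\rho\sqrt{m_i}$ for all $i$. Put
$$e=E_jh^2\in[0,1],\qquad \lambda=\frac{t_j}{\sqrt{\rho(1-\rho)}}\le\frac1{\alpha\sqrt\rho}.$$
Expectations include the choice of a uniformly random replicate from Step 3. Marginally, this replicate is a run of $\mathcal S$ on $n$ independent patients from $Q_\xi$, with $\xi_j=0$ and the other signs random. Note that $E|H|=kb^2$. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the $L_2$ norm of a random variable.

For the chosen replicate, define
$$N=\frac{\mathbf a^T(I-\Pi)\mathbf h}{b},\qquad U=\sqrt\rho\,S-\sqrt{1-\rho}\,\frac{\mathbf a^T\Pi\mathbf h}{b},\qquad W=U-\sqrt{1-\rho}\,N.$$
Let $T=E_j[h^2I\{\hat{\mathcal D}(X)=1\}\mid\hat{\mathcal D}]\in[0,e]$, the expectation being over a new patient. The eigenvalues of $(I-\Pi)\hat\Sigma(I-\Pi)$ are at most $64$, so
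$$EN^2\le64\,E|\mathbf h|^2/(kb^2)\le64.\tag{A.1}$$

### A design is imbalanced in few directions

**Lemma A.1.** *For every strategy, $E\operatorname{tr}(\Pi\hat\Sigma)\le6b^2$.*

*Proof.* Condition on the pool and its potential outcomes, and let $\Sigma=kE(\mathbf a\mathbf a^T)$. Let $\Pi'$ be any orthogonal projection on $\mathbb R^H$, of rank $q$, and let $\mathcal B$ be the unit ball of its range. Extend vectors by zero outside $H$. If $l_i$ is the position selected in row $i$, then, whatever the assignments,
$$|\Pi'\mathbf a|=\sup_{u\in\mathcal B}u^T\mathbf a\le\sup_{u\in\mathcal B}\sum_{i=1}^n|u_{l_i}|.$$
The $l_i$ are independent, and $E\sum_i|u_{l_i}|=k^{-1}\sum_l|u_l|\le\sqrt{|H|}/k$.

Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle (Ledoux & Talagrand 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two in $L_2$ norm. Hence
$$E\sup_{u\in\mathcal B}\Big|\sum_i(|u_{l_i}|-E|u_{l_i}|)\Big|^2\le16\,E\sup_{u\in\mathcal B}\Big|\sum_i\epsilon_iu_{l_i}\Big|^2=16\sum_iE\,\Pi'_{l_il_i}=\frac{16q}{k}.$$
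It follows that, for every orthogonal projection $\Pi'$,
$$\operatorname{tr}(\Pi'\Sigma)=kE|\Pi'\mathbf a|^2\le2|H|/k+32\operatorname{rank}\Pi'.$$

Apply this to $\Pi$. Since $64\operatorname{rank}\Pi\le\operatorname{tr}(\Pi\hat\Sigma)$,
$$\operatorname{tr}(\Pi\hat\Sigma)\le\frac{2|H|}k+\frac12\operatorname{tr}(\Pi\hat\Sigma)+\sqrt{|H|}\,\|\hat\Sigma-\Sigma\|_F,$$
where $\|\cdot\|_F$ is the Frobenius norm. The $k^4n$ replicates are conditionally independent and $|\mathbf a|^4\le n|H|$, so $E\|\hat\Sigma-\Sigma\|_F^2\le|H|/k^2$. The conditional mean of $\operatorname{tr}(\Pi\hat\Sigma)$ is therefore at most $6|H|/k$. Averaging over the pool completes the proof. ∎

### Stein discrepancies are correlations with the residual

Define
$$\mathrm{St}(\psi)=E\{N\psi(N,U,T)-e\,\partial_1\psi(N,U,T)\}.$$

**Lemma A.2.** *Suppose $\rho m\ge k^2$. There is an absolute constant $C_3$ such that, for each test function $\psi$,*
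$$E_j\{g_\psi(X)^2\}\le64k,\qquad\big|E_j\{g_\psi(X)h\}-\mathrm{St}(\psi)\big|\le C_3k^{-1/2}.$$
*Here $E_j$ averages over both $g_\psi$ and a new patient in $B_j$.*

*Proof.* Each of the $kn$ positions belongs to $H_1$ with probability $p_j\rho/k$. Given $l\in H_1$, the pair $(X_l,Y_l)$ has law $P(\cdot\mid B_j)$ and is independent of the other inputs. Also, $\mathbf v_\psi$ then uses neither $Y_l$ nor the value of $\omega_l$. Since $kn\cdot p_j\rho/k=b^2$,
$$E\sum_{l\in H_1}v_{\psi,l}^2=b^2E_j(g_\psi^2),\qquad E\sum_{l\in H_1}v_{\psi,l}h_l=b^2E_j(g_\psi h).\tag{A.2}$$

For a unit vector $u$ in the range of $I-\Pi$, the Cauchy–Schwarz inequality gives
$$|u^T\operatorname{ave}(\mathbf a\psi)|\le(u^T\hat\Sigma u/k)^{1/2}\le8/\sqrt k.$$
Thus $|\mathbf v_\psi|^2\le64kb^2$, which proves the first claim.

Let $\mathbf h^1=\mathbf h-\mathbf h^0$ and $\Delta=\mathbf a^T(I-\Pi)\mathbf h^1/b$, so that $\hat N=N-\Delta$. By (2.4) and (A.2),
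$$E_j(g_\psi h)=kE\{\Delta\,\psi(N-\Delta,\hat U,\hat T)\}.\tag{A.3}$$

Let $\mathcal G$ be generated by everything except the marks. Then $\mathbf a,\Pi,\mathbf h,N,U,T$ are $\mathcal G$-measurable. Given $\mathcal G$, the vector $\boldsymbol\zeta=\mathbf h^1-\mathbf h/k$ has independent centered coordinates, with variances $k^{-1}(1-k^{-1})h_l^2$. Write
$$\Delta=N/k+F-F',\qquad F=\mathbf a^T\boldsymbol\zeta/b,\qquad F'=\mathbf a^T\Pi\boldsymbol\zeta/b.$$
In particular $E(\Delta\mid\mathcal G)=N/k$, so
$$E\{N\psi(N,U,T)\}=kE\{\Delta\,\psi(N,U,T)\}.\tag{A.4}$$

We next collect moment bounds. By Lemma A.1,
$$EF'^2\le\frac{E|\Pi\mathbf a|^2}{kb^2}=\frac{E\operatorname{tr}(\Pi\hat\Sigma)}{k^2b^2}\le\frac6{k^2}.$$
Together with (A.1), this gives $\|\Delta-F\|_2\le11/k$. Since $\hat U-U=\sqrt{1-\rho}\,F'/(1-1/k)$, we also have $\|\hat U-U\|_2\le5/k$. Independence of the second auxiliary sample gives $\|\hat T-T\|_2\le m^{-1/2}\le1/k$.

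Let $\Omega=b^{-2}\sum_{l\in H}a_l^2h_l^2$. This does not depend on the assignments. It is a sum of $n$ independent terms, with total mean $e$ and variance at most $b^{-2}\le k^{-2}$. Moreover,
$$E(F^2\mid\mathcal G)=\frac{(1-1/k)\Omega}k,\qquad E(F^4\mid\mathcal G)\le\frac{3\Omega^2}{k^2}+\frac{\Omega}{kb^2}.$$
Hence $\|F\|_2\le k^{-1/2}$, $\|\Delta\|_2\le12k^{-1/2}$ and $EF^4\le7k^{-2}$.

Subtract (A.3) from (A.4). Replacing $(\hat U,\hat T)$ by $(U,T)$ changes the result by at most $k\|\Delta\|_2\cdot6/k$. Thus
$$E\{N\psi(N,U,T)\}-E_j(g_\psi h)=kE\,\phi(\Delta)+O(k^{-1/2}),$$
where $\phi(z)=z\{\psi(N,U,T)-\psi(N-z,U,T)\}$.

Because $|\phi'(z)|\le2|z|$, replacing $\Delta$ by $F$ costs at most
$$2k\|\Delta-F\|_2(\|\Delta\|_2+\|F\|_2)=O(k^{-1/2}).$$
Taylor's theorem gives $|\phi(F)-F^2\partial_1\psi(N,U,T)|\le|F|^3/2$, and $kE|F|^3=O(k^{-1/2})$. Finally,
$$kE\{F^2\partial_1\psi\}=(1-1/k)E\{\Omega\,\partial_1\psi\}=e\,E\,\partial_1\psi+O(1/k).$$
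All implied constants are absolute. ∎

### The likelihood ratios

List the patients of the replicate in order of treatment. Let $G_i$ indicate that the $i$th outcome was replaced, and put
$$d_i=\frac{I(X_i\in B_j)A_ih_i(\rho-G_i)}{\sqrt{\rho(1-\rho)m}},\qquad L_\pm=\prod_{i=1}^n(1\pm\lambda d_i).$$
The definitions give $W=\sqrt\rho\,S-\sqrt{1-\rho}\,\mathbf a^T\mathbf h/b=\sum_id_i$.

Let $\mathcal F_0$ be generated by $\xi$, the seed, and the variables $(X,Y,\omega')$ of the $n$ patients. Let $\mathcal F_i$ add $G_1,\dots,G_i$. The identity and arm of the $i$th patient are $\mathcal F_{i-1}$-measurable, and that patient's $\omega$ is uniform given $\mathcal F_{i-1}$. Hence the $d_i$ are martingale differences.

Changing $\xi_j$ from $0$ to $\pm1$ changes the conditional probability of $G_i=1$, for a patient in $B_j$, from $\rho$ to $\rho\mp A_it_jh_i/\sqrt m$. It changes no other conditional law. So $L_\pm$ is the likelihood ratio of the complete run under $\xi_j=\pm1$ against $\xi_j=0$. By (2.3), the expected regret incurred on $B_j$, averaged over uniform $\xi\in\{-1,1\}^K$, equals
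$$2\sqrt{p_j/n}\;t_j\Lambda_j,\qquad\text{where }\Lambda_j=\tfrac12E\{L_+(e-T)+L_-T\}\ge0.\tag{A.5}$$

Let $\mathcal L_{e,\lambda}$ be the law of
$$\big(\Gamma,\ \exp(\lambda\Gamma-\lambda^2e/2),\ \exp(-\lambda\Gamma-\lambda^2e/2)\big),\qquad\Gamma\sim\mathcal N(0,e).$$

**Lemma A.3.** *For each $J$ there is $m_0=m_0(J,\alpha,\rho)$ such that, whenever $m\ge m_0$, the law of $(W,L_+,L_-)$ is within Prokhorov distance $1/J$ of $\mathcal L_{e,\lambda}$.*

*Proof.* Otherwise there is a sequence of counterexamples with $m\to\infty$ along which $e$ and $\lambda$ converge. We have $\max_i|d_i|\le\{\rho(1-\rho)m\}^{-1/2}\to0$. Neither $\sum_id_i^2$ nor $\sum_iE(d_i^2\mid\mathcal F_{i-1})$ depends on the order of treatment or on the assignments. Each is a sum of independent terms, with total mean $e$ and variance $O(1/m)$.

The martingale central limit theorem (Hall & Heyde 1980, Corollary 3.1) gives a normal limit for an array whose increments vanish uniformly and whose conditional variances sum to a constant in the limit. Thus $W$ converges in law to $\mathcal N(0,e)$. Expanding the logarithm gives $\log L_\pm=\pm\lambda W-\lambda^2e/2+o_p(1)$. Since $\mathcal L_{e,\lambda}$ is weakly continuous in $(e,\lambda)$, this is a contradiction. ∎

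### Small discrepancies force Gaussian regret

**Lemma A.4.** *There is an integer $J=J(\alpha,\rho)$ with the following property. Let $e\in[0,1]$ and $0\le\lambda\le1/(\alpha\sqrt\rho)$. Let $(N,U,T,L_+,L_-)$ be any random vector with $EN^2\le64$, $0\le T\le e$ and $L_\pm\ge0$. Put $W=U-\sqrt{1-\rho}\,N$. Suppose that the law of $(W,L_+,L_-)$ is within Prokhorov distance $1/J$ of $\mathcal L_{e,\lambda}$, and that $|\mathrm{St}(\psi_i)|\le1/J$ for all $i\le J$. Then*
$$\tfrac12E\{L_+(e-T)+L_-T\}\ge e\,\Phi(-\lambda\sqrt{\rho e})-\alpha^2.$$

*Proof.* Suppose there is a counterexample for every $J$. The vectors are tight, because $N$, $T$ and $(W,L_+,L_-)$ are tight and $U=W+\sqrt{1-\rho}\,N$. Pass to a subsequence along which they converge in law and $(e,\lambda)$ converges. We use the same symbols for the limits. Then $W\sim\mathcal N(0,e)$ and $L_\pm=\exp(\pm\lambda W-\lambda^2e/2)$.

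The second moment bound makes $N$ uniformly integrable along the sequence, so in the limit $\mathrm{St}(\psi_i)=0$ for every $i$. Let $\chi(\theta)$ be the characteristic function of $(N,U,T)$. These identities say that
$$\partial\chi/\partial\theta_1=-e\,\theta_1\chi$$
for rational $\theta$, and hence for all $\theta$ by continuity. Therefore $\chi(\theta)=\exp(-e\theta_1^2/2)\chi(0,\theta_2,\theta_3)$. That is, $N\sim\mathcal N(0,e)$ and $N$ is independent of $(U,T)$.

Dividing the characteristic function of $W$ by that of $\sqrt{1-\rho}\,N$ now shows that $U\sim\mathcal N(0,\rho e)$. Integrating out $N$ gives $E(L_\pm\mid U,T)=\exp(\pm\lambda U-\lambda^2\rho e/2)$. Since $0\le T\le e$,
$$\tfrac12E\{L_+(e-T)+L_-T\}\ge\tfrac e2\,E\exp(-\lambda|U|-\lambda^2\rho e/2)=e\,\Phi(-\lambda\sqrt{\rho e}).$$
The integrand on the left is continuous and nonnegative. The lower limit of its expectation along the subsequence is therefore at least this value, which is a contradiction. ∎

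### Proof of Theorem 3.2

*Constants.* Set $\alpha=\varepsilon/48$ and $\rho=\min(\alpha,\delta^2/2)$. Take $J$ from Lemma A.4, and then $k\ge2$ with $C_3k^{-1/2}\le1/(2J)$. Put
$$\gamma=\frac1{128kJ},\qquad\eta=\frac\gamma{2J},\qquad r_0=\Big\lceil\frac1{\alpha\eta}\Big\rceil.$$
Choose $C\ge(k+3)r_0$ so large that every $m\ge C$ satisfies
$$m\ge m_0,\quad\rho m\ge k^2,\quad\rho\sqrt m\ge1/\alpha,\quad m^{-1/4}\le\alpha,\quad2\sqrt{(2J+1)/m}\le\alpha\eta.$$
All these constants depend only on $\varepsilon$ and $\delta$. Since $t_j\le1/\alpha$, the synthetic trials are well defined.

In a given round, write $e_j=E_jh^2$. Call stratum $j$ *improvable* if $|\mathrm{St}(\psi_i)|>1/J$ for some $i\le J$, and let $I_j$ indicate this event. It is determined by $f$ and $t_1,\dots,t_K$.

*Strata are seldom improvable.* Condition on $f$ and $t_1,\dots,t_K$. If $I_j=1$, Lemma A.2 gives $|E_j(g_\psi h)|\ge1/(2J)$ for some test function $\psi$. For the appropriate sign,
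$$E_j(h\mp\gamma g_\psi)^2\le e_j-\gamma/J+64k\gamma^2=e_j-\eta.$$
Clipping to $[0,1]$ cannot increase this error. If $I_j=0$, the candidate $f$ has error $e_j$.

In Step 5, each candidate's sum of squared errors divided by $m_j$ is unbiased for its true error, with variance at most $1/m_j$. Selection among the $2J+1$ candidates therefore costs at most $2\sqrt{(2J+1)/m_j}\le\alpha\eta$ in expectation. The updated error $e_j^+$ satisfies
$$Ee_j^+\le Ee_j-\eta EI_j+\alpha\eta.$$
Errors lie in $[0,1]$. Summing over $r_0$ rounds shows that, for each $j$, the average of $EI_j$ over rounds is at most $1/(\eta r_0)+\alpha\le2\alpha$.

*Regret bounds the remaining error.* Every $Q_\xi$ belongs to $\mathcal T(P,\delta)$. Write $s=s_n(\mathcal S,P,\delta)$. Averaging the regret over $\xi\in\{-1,1\}^K$ and using (A.5) gives, in every round,
$$\sum_jw_jt_j\Lambda_j\le c_0s.\tag{A.6}$$

Let $\beta(y)=u_0y\,\Phi(-u_0y)$ for $y\ge0$. Then $0\le\beta\le c_0=\beta(1)$ and $|\beta'|\le1$. If $I_j=0$, Lemmas A.3 and A.4 apply. Since $\lambda\sqrt\rho=u_0/\sigma_j$ and $t_j\le1/\alpha$, they give
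$$t_j\Lambda_j\ge\sqrt{1-\rho}\,\sqrt{e_j}\,\beta(\sqrt{e_j}/\sigma_j)-\alpha\ge\sqrt{e_j}\,\beta(\sqrt{e_j}/\sigma_j)-2\alpha.$$
Furthermore,
$$\sqrt{e_j}\,\{c_0-\beta(\sqrt{e_j}/\sigma_j)\}\le2|\sqrt{e_j}-\sigma_j|.$$
When $\sqrt{e_j}\le2\sigma_j$, this follows from $|\beta'|\le1$. Otherwise it follows from $\sqrt{e_j}\le2|\sqrt{e_j}-\sigma_j|$.

Using $\Lambda_j\ge0$ when $I_j=1$, we obtain in all cases
$$t_j\Lambda_j\ge c_0\sqrt{e_j}-2|\sqrt{e_j}-\sigma_j|-2\alpha-I_j.$$
Step 1 gives
$$E|\sqrt{e_j}-\sigma_j|\le\alpha+(E|\hat e_j-e_j|)^{1/2}\le\alpha+m_j^{-1/4}\le2\alpha.$$
Substitute into (A.6), take expectations, and average over rounds. The result is
$$c_0E\|Y-\hat f\|\le c_0s+8\alpha.$$
Since $8/c_0<48$, this proves (3.1).

*Cost.* Store the values of each iterate at the $O(n)$ sample points. Given these values and $f_r(x)$, computing all candidates for $f_{r+1}(x)$ takes $k^4n$ runs of $\mathcal S$, one eigendecomposition of order at most $kn$, and polynomially many other operations. There are $r_0$ rounds, which gives the stated counts. ∎

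### Proof of Proposition 3.1

Fix $j$ and let $O=2I(X\in B_j)A\{R-f(X)\}$. Its mean is $\Delta_j=E\{\tau(X)I(X\in B_j)\}$. Its standard deviation $\varsigma$ is at most $2\sqrt{p_j}\{E_j(R-f)^2\}^{1/2}$, and $E|O-\Delta_j|^3\le4\varsigma^2$. By (T2), the expected regret on $B_j$ is $|\Delta_j|$ times the probability of choosing the wrong sign. This is zero if $\varsigma=0$.

Otherwise let $z=\sqrt n|\Delta_j|/\varsigma$. The nonuniform Berry–Esseen inequality (Petrov 1995, Chapter 5) bounds the error probability by
$$\Phi(-z)+\frac{C'E|O-\Delta_j|^3}{\varsigma^3\sqrt n\,(1+z)^3},$$
with $C'$ absolute. The expected regret on $B_j$ is thus at most $c_0\varsigma/\sqrt n+4C'/n$. Sum over $j$ and use $K/n\le(\min_jnp_j)^{-1/2}\sum_j\sqrt{p_j/n}$. The last assertion holds because (T1) implies $\|R-Y\|\le\delta$. ∎

### Proof of Corollary 3.3

Enlarge $C$ so that $C_1C^{-1/2}\le\varepsilon$. Part (a) then follows from Proposition 3.1 and Theorem 3.2.

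For (b), fix a trial in $\mathcal T(P,\delta)$ and let $P'$ be the law of $(X,R)$ under coin-flip randomization. The laws $P$ and $P'$ have a coupling in which the outcomes differ with probability at most $\delta^2$ in each stratum. Gluing this coupling to a trial in $\mathcal T(P',\delta)$ gives a trial in $\mathcal T(P,2\delta)$ with the same law of $(X,R(1),R(-1))$. Hence $s_n(\mathcal S,P',\delta)\le s_n(\mathcal S,P,2\delta)$.

Apply the algorithm to the pairs $(X,R)$ of the first $Cn\le\varepsilon n'$ patients. Then $E\|R-\hat f\|\le s_n(\mathcal S,P,2\delta)+\varepsilon$. Apply (2.1) to the remaining patients. By Proposition 3.1, the expected regret divided by $\kappa_{n'}$ is at most
$$(1-\varepsilon)^{-1/2}(E\|R-\hat f\|+\varepsilon)\le E\|R-\hat f\|+3\varepsilon.$$

For (c), use $E_j(\hat f-\mu)^2=E_j(Y-\hat f)^2-E_j(Y-\mu)^2$, with $\hat f$ held fixed. The Cauchy–Schwarz inequality gives $\|\hat f-\mu\|^2\le2(\|Y-\hat f\|-\|Y-\mu\|)$. The right side has mean at most $4\varepsilon$. ∎

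### Proof of Theorem 3.4

For the lower bound, fix a strategy with worst-case regret $r$, and fix $P'\in\mathcal P_{\delta/2}$. Let $Z$ be uniform on $K$ points $z_1,\dots,z_K$ shattered by $\mathcal C$, independently of $(X,Y')\sim P'$. Regard this as a population $P''$ with covariates $(Z,X)$ and strata $\{Z=z_j\}$.

By gluing couplings, every trial in $\mathcal T(P'',\delta/2)$ yields one of the laws defining $\mathcal R_n(\delta)$. By (T2) and shattering, $\mathcal C$ contains an optimal rule for it. The noise level at $P''$ is therefore at most $r/(2c_0\sqrt{K/n})$.

Apply Theorem 3.2 to $Cn$ observations from $P'$, simulating $Z$, and return $\hat f(z_j,\cdot)$ for a uniformly random $j$. This predictor does not depend on knowledge of $P'$, and its expected root mean squared error is $E\|Y'-\hat f\|$. Hence
$$\mathcal E_{Cn}(\delta/2)\le\frac{r}{2c_0\sqrt{K/n}}+\varepsilon.$$

For the upper bound, use fair coins. The law of $(X,R)$ lies in $\mathcal P_\delta$. Fit a nearly minimax predictor $\hat f$ on the first $\lfloor n/2\rfloor$ patients. On the others, maximize over $\mathcal C$ the empirical mean of $A\{R-\hat f(X)\}\mathcal D(Z)$. The corresponding population mean equals $\mathcal V(\mathcal D)$ up to a term that does not depend on $\mathcal D$.

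Given $\hat f$, these functions have envelope $|R-\hat f(X)|$ and uniform entropy integral $O(\sqrt K)$ (van der Vaart & Wellner 1996, Theorem 2.6.4). By Theorem 2.14.1 of the same book, the expected supremum of the difference between empirical and population means is at most an absolute constant times $\sqrt{K/n}\,\|R-\hat f(X)\|_2$. The regret is at most twice that supremum. Averaging over $\hat f$ completes the proof. ∎

### Proof of Proposition 3.5

We use a second-order statistic of the kind studied by Robins et al. (2008). Let $\hat\Delta$ be the U-statistic with kernel
$$\Psi_{12}=M\,I(X_1=X_2)(A_1-A_2)(R_1-R_2),$$
and give everyone the treatment $\operatorname{sign}\hat\Delta$. Under fair coins, $E\Psi_{12}=2E(AR)=E\tau(X)$.

Put $D_i=R_i-Y_i$, so that $ED_i^2\le\delta^2$. On the event $X_1=X_2$ we have $R_1-R_2=D_1-D_2$, and therefore
$$|\Psi_{12}|\le2M\,I(X_1=X_2)(|D_1|+|D_2|).$$
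It follows that $E\Psi_{12}^2\le16M\delta^2$, and that the conditional mean of $\Psi_{12}$ given the first patient has second moment at most $16\delta^2$. The variance formula for U-statistics gives
$$\operatorname{Var}\hat\Delta\le\frac{64\delta^2}n+\frac{32M\delta^2}{n(n-1)}\le\frac{128M\delta^2}{n^2}.$$
By (T2), the regret is at most $|\hat\Delta-E\tau(X)|$. Taking expectations and dividing by $\kappa_n=2c_0/\sqrt n$ gives the bound $34\delta\sqrt{M/n}$.

For the second assertion, draw $y$ uniformly from $\{0,1\}^M$. With probability at least $1/2$, a new $X$ is absent from a sample of size at most $M/2$. Its outcome is then a fair coin independent of $\hat f(X)$. Averaged over $y$, we therefore have $E\|Y-\hat f\|\ge E|Y-\hat f(X)|\ge1/4$. ∎
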